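# Balancedness of large random open shop scheduling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative games that arise from open shop problems with unequal processing times and the weighted completion time criterion. Such games can have an empty core. We show that in large shops this is exceptional. Fix the number of machines and $a>0$. Let the processing times be arbitrary numbers in $[a,1]$, let the weights be independent with uniformly bounded densities on $[a,1]$, and assign the $n$ players at random to the places in an arbitrary system of initial queues. If coalitions may not jump over outsiders, then with probability $1-O(n^{-1/7})$ the core is non-empty for every initial schedule that respects the queues. We construct a core allocation in which all but polylogarithmically many players are charged according to prices for machine time. Finally, we show that the result can fail when jumps are allowed.

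## 1 Introduction

In an *open shop* (Gonzalez and Sahni, 1976), each of $n$ jobs needs one operation on each of $m$ machines and may visit the machines in any order. Suppose that every job has an owner who pays for waiting, and that an initial schedule gives each owner a place in every queue. The owners can save costs by moving to an optimal schedule. Can they divide the savings so that no coalition would do better by rearranging its own operations? In other words, is the associated game balanced?

For one machine the answer is yes (Curiel et al., 1989, 1994). For several machines, the literature offers positive results for special data and counterexamples for general data. This is the case for parallel machines (Hamers et al., 1999; Slikker, 2006a) and for players who own one job on each of several machines (Calleja et al., 2002; Slikker, 2005). Atay et al. (2019) introduce open shop scheduling games and prove balancedness when all processing times are equal and all weights are equal. The journal version (Atay et al., 2021) adds a counterexample for general open shops. In that setting even an optimal schedule is NP-hard to find (Achugbue and Chin, 1982).

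Counterexamples do not tell us whether instability is the rule or the exception. Our main result, Theorem 11, says that in large open shops it is the exception. The processing times may be any numbers in $[a,1]$, the queues of different machines may be related in any way, and the initial schedule may contain any amount of idle time. We assume that the weights are independent with densities at most $\phi$ on $[a,1]$, that the players are assigned to their places at random, and that coalitions cannot jump over outsiders. Then the probability of an empty core is at most $n^{-1/6}$ times a polynomial in $m$, $1/a$, $\phi$ and $\log n$. In particular, for fixed $m$ and $a$ and any given queues, the data that produce an empty core fill a vanishing fraction of the cube $[a,1]^{n(m+1)}$.

The result is asymptotic, and our polynomial is far too large to give a useful bound for small shops. Since it needs some noise in the weights, it does not contain the theorem of Atay et al. (2019).

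Large games are known to have non-empty *approximate* cores under broad conditions (Shapley and Shubik, 1966; Wooders, 1983). Here the core is exact. In this respect the result is closer to the existence of stable matchings in large random markets with couples (Kojima et al., 2013).

We start from the dual prices of a linear program, as Owen (1975) does for production games. No coalition can object to the resulting cost shares, but they leave a deficit. We collect the deficit from the players at the two ends of one queue. An outsider anywhere else in that queue obstructs a coalition enough to cover the extra charge. The delicate coalitions are those that omit only players at the ends, because they must be compared with the true optimum. For them we use an argument in the spirit of the isolation lemmas of Mulmuley et al. (1987) and Beier and Vöcking (2006). The bounded density assumption comes from the latter paper and from smoothed analysis (Spielman and Teng, 2004).

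Section 2 introduces open shop problems and prices for machine time. Section 3 defines the games and the random model. Section 4 proves the main result. Section 5 shows that it does not extend to three of the relaxed games of Atay et al. (2019).

## 2 Open shop scheduling problems

Let $N=\{1,\dots,n\}$ be the set of jobs, or players, and $M=\{1,\dots,m\}$ the set of machines. Operation $(i,j)$ takes time $p_i^j$, and player $i$ has weight $\alpha_i$. Throughout,
$$p_i^j\in[a,1]\quad\text{and}\quad \alpha_i\in[a,1]$$
for some $a>0$, and $K$ is an integer with $K\ge\max\{5,m,1/a,\log_2 n\}$.

A *schedule* $s$ gives every operation a non-negative starting time. Operations are not interrupted, and two operations of the same job or on the same machine do not overlap. We write $C_i^j(s)$ for the completion time of $(i,j)$, and put
$$C_i(s)=\max_{j\in M}C_i^j(s),\qquad c_i(s)=\alpha_iC_i(s),\qquad c_T(s)=\sum_{i\in T}c_i(s),\qquad c^*=\min_s c_N(s).$$

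A *scheme* $\sigma=(\sigma^j)_{j\in M}$ consists of bijections $\sigma^j:N\to\{1,\dots,n\}$, where $\sigma^j(i)$ is the position of $i$ on machine $j$. Every schedule has a unique scheme, with which it is called *compatible*. Let
$$Q_i^j(\sigma)=\sum_{k:\ \sigma^j(k)\le\sigma^j(i)}p_k^j .$$
If $s$ is compatible with $\sigma$, then $C_i^j(s)\ge Q_i^j(\sigma)$.

We use a time-indexed relaxation of a standard kind (compare Hall et al., 1997). For $t=1,\dots,n+1$, the variable $\xi_{it}\ge0$ is the fraction of job $i$ that is completed at time $t$. Let $L$ be the minimum of $\sum_{i,t}\alpha_i t\,\xi_{it}$ subject to
$$\sum_t\xi_{it}=1\quad\text{for all } i,\qquad \sum_i\sum_{t'\le t}p_i^j\xi_{it'}\le t\quad\text{for all } j,t. \tag{1}$$
Choose optimal dual multipliers $\lambda_t^j\ge0$ for the capacity constraints, by a fixed measurable rule that uses only the processing times and weights. The *price* of machine $j$ at time $t$ is $\pi^j(t)=\sum_{t'\ge t}\lambda_{t'}^j$. The constraints at time $n+1$ are slack, so $\pi^j(t)=0$ for $t>n$. For positive integers $t$, let
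$$f_i(t)=\alpha_it+\sum_{j\in M}p_i^j\pi^j(t),\qquad u_i=\min_{t\ge1}f_i(t).$$
A minimizer of $f_i$ is a *best time* of player $i$. Linear programming duality gives
$$L=\sum_{i\in N}u_i-\sum_{j\in M}\sum_{t\ge1}\pi^j(t). \tag{2}$$
Moreover, if $\xi$ is optimal and $\xi_{it}>0$, then $t$ is a best time of $i$.

**Lemma 1.** *For all $j$ and $t$ we have $0\le\pi^j(t)-\pi^j(t+1)\le K$. For every positive integer $t<an$:*

*(i) $\sum_j\big(\pi^j(t)-\pi^j(t+1)\big)\ge a$;*

*(ii) at least $t$ players have a best time at most $t$, and at least $n-t/a$ players have a best time greater than $t$.*

*Proof.* Let $\xi$ be optimal, and let $\bar t$ be the last time that carries positive mass. Then $\bar t\ge an$. At every $t<\bar t$ some capacity constraint is tight. Otherwise we could move a little mass to $t$ from the next time that carries mass, which would lower the cost.

If a machine is tight at $t$, then $t$ carries mass, since the load of that machine up to $t-1$ is at most $t-1$. So every $t\le\bar t$ is a best time of some player $i$. For this player, $f_i(t)\le f_i(t+1)$ gives $\sum_jp_i^j\lambda_t^j\le1$, and hence $\lambda_t^j\le1/a\le K$. After $\bar t$ all constraints are slack and the multipliers vanish. This proves the first claim.

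If $t<an$, then $t+1$ is a best time of some $i$. Thus $a\le\alpha_i\le\sum_jp_i^j\lambda_t^j$, which gives (i). Some machine is tight at $t$, so the total mass up to $t$ lies between $t$ and $t/a$. This gives (ii). ∎

The relaxation is accurate. We show this by the rounding method of Beck and Fiala (1981), followed by list scheduling.

**Lemma 2.** *From an optimal solution of (1) one can construct, in polynomial time, a schedule of cost at most $L+(K^4-1)n$. In particular, $c^*+n-L\le K^4n$.*

*Proof.* Let $D=\lceil\log_2(n+1)\rceil+1\le K+2$. Consider the dyadic intervals $\{k2^l+1,\dots,(k+1)2^l\}$ with $0\le l<D$. For each machine $j$ and each such interval $I$, call $\sum_i\sum_{t\in I}p_i^j\xi_{it}$ a *load form*. Each variable occurs in $mD$ load forms.

Start from an optimal $\xi$, and suppose that $F>0$ variables are fractional. At most $F/2$ jobs have a fractional variable. Fewer than $F/2$ load forms contain more than $2mD$ fractional variables. Hence there is a non-zero direction, supported on the fractional variables, that preserves these forms and all job equations. Choose its sign so that the cost does not increase, and move until another variable becomes integral. Repeat until $F=0$.

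A load form changes only after it has at most $2mD$ fractional variables, so its total change is at most $2mD$. Every set $\{1,\dots,t\}$ with $t\le n+1$ is a disjoint union of at most $D$ dyadic intervals. We therefore obtain integers $\tau_i$ with
$$\sum_i\alpha_i\tau_i\le L,\qquad \sum_{i:\ \tau_i\le t}p_i^j\le t+2mD^2\quad\text{for all } j,t.$$

Rank the jobs by non-decreasing $\tau_i$. Whenever a machine is free, let it start the first job in the ranking that still needs it and is not being processed elsewhere. Simultaneous decisions are made one machine at a time.

Consider a moment before $(i,j)$ starts at which machine $j$ is not processing a job ranked before $i$. Either $i$ is being processed elsewhere, or machine $j$ is finishing an operation that it started while $i$ was being processed elsewhere. Each of the other $m-1$ operations of $i$ accounts for at most two time units of this kind. Thus $C_i\le\tau_i+2mD^2+2m\le\tau_i+K^4-1$. ∎

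**Example 3.** Let all processing times and weights equal $1$, and let $m$ divide $n$. Then $L=n(n+1)/2$. The optimal schedule of Adiri and Amit (1984) completes $m$ jobs at each of the times $m,2m,\dots,n$, so $c^*=n(n+m)/2$. For $m\ge2$, the gap $c^*-L$ is at least of the order of one player's entire waiting cost. It cannot be ignored when we look for an exact core allocation.

Lemma 2 also implies that the completion times in an optimal schedule are spread out.

**Lemma 4.** *In an optimal schedule, at most $4K^2\Delta+3K^3\sqrt n$ jobs are completed in any time interval of length $\Delta$.*

*Proof.* Let $C_i$ be the optimal completion times, and suppose that $k\ge2$ of them lie in $[t_2-\Delta,t_2]$. Split these jobs into sets $A_1$ and $A_2$ whose sizes differ by at most one, and put $t_1=t_2-a|A_2|>0$. Assign the time $\lceil t_1\rceil$ to the jobs in $A_1$, the time $\lceil t_2\rceil$ to those in $A_2$, and the time $\lceil C_i\rceil$ to every other job $i$.

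Consider the jobs whose assigned time is at most an integer $t$. If $t<t_1$ or $t\ge t_2$, the optimal schedule completes all of them by $t$. If $t_1\le t<t_2$, none of them is in $A_2$, and the optimal schedule completes them and $A_2$ by $t_2$. Their load on each machine is then at most $t_1\le t$.

So the assignment satisfies (1), once times above $n+1$ are lowered to $n+1$. Comparing costs,
$$L\le c^*+n+k\Delta-a^2|A_1||A_2|.$$
By Lemma 2, $a^2(k^2-1)/4\le k\Delta+K^4n$. Hence $k^2\le4K^2\Delta k+4K^6n+1$, and the bound follows. ∎

## 3 Random open shop scheduling games

Let $s_0$ be an initial schedule, with scheme $\sigma_0$. We use the notions of admissible rearrangement of Atay et al. (2019), which build on Curiel et al. (1989, 1993). For a coalition $T\subseteq N$, let $\mathcal{AS}^1(T)$ be the set of schedules whose scheme $\sigma$ satisfies
$$\{k:\sigma^j(k)<\sigma^j(i)\}=\{k:\sigma_0^j(k)<\sigma_0^j(i)\}\quad\text{for all } i\notin T,\ j\in M. \tag{3}$$
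Thus nobody jumps over an outsider. On each machine the members of $T$ stay within their *components*, the maximal sets of members that are consecutive in $\sigma_0^j$.

Three subsets of $\mathcal{AS}^1(T)$ give outsiders more protection:

- in $\mathcal{AS}^2(T)$, their operations start at the same times as in $s_0$;
- in $\mathcal{AS}^3(T)$, their operations start no later than in $s_0$;
- in $\mathcal{AS}^4(T)$, their jobs are completed no later than in $s_0$.

For $k=1,\dots,4$, the *open shop scheduling game* $(N,v^k)$ is given by
$$v^k(T)=c_T(s_0)-\min_{s\in\mathcal{AS}^k(T)}c_T(s).$$
Writing $x(T)=\sum_{i\in T}x_i$, the *core* of a game $v$ is
$$C(v)=\{x\in\mathbb R^N: x(N)=v(N),\ x(T)\ge v(T)\text{ for all }T\subseteq N\}.$$
The game is *balanced* if its core is non-empty.

It is convenient to work with costs. We call $y\in\mathbb R^N$ *stable* for $\sigma_0$ if
$$y(N)=c^*\quad\text{and}\quad y(T)\le c_T(s)\quad\text{for all } T\subseteq N,\ s\in\mathcal{AS}^1(T).$$
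In that case, for every $s_0$ compatible with $\sigma_0$, the vector $(c_i(s_0)-y_i)_{i\in N}$ lies in the core of all four games.

A *random open shop problem* is specified as follows.

1. The processing times $p_i^j\in[a,1]$ are fixed and arbitrary.
2. The weights are independent, and each has a density on $[a,1]$ bounded by $\phi$. The densities may differ between players and may depend on the processing times.
3. An arbitrary scheme $\bar\sigma$, the *pattern*, is fixed on a set of $n$ *tickets*. A uniformly random bijection $\nu$, independent of the weights, gives each player a ticket. The initial scheme is $\sigma_0^j(i)=\bar\sigma^j(\nu(i))$.

From now on, $K=\lceil\max\{5,m,1/a,\phi,\log_2n\}\rceil$.

**Example 5.** If the pattern has the same order on every machine, the players arrive in random order and are served first come, first served. Independent lotteries for the different queues are a mixture of patterns, so our bound covers them as well. The weights may be prescribed up to a small error, by taking each $\alpha_i$ uniform on a given subinterval of $[a,1]$ of length $1/\phi$.

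We now put a value on places in the queues. For real $t>0$, set $\pi^j(t)=\pi^j(\lceil t\rceil)$. The value of the places of player $i$ under a scheme $\sigma$ is
$$P_i(\sigma)=\sum_{j\in M}\int_{Q_i^j(\sigma)-p_i^j}^{Q_i^j(\sigma)}\pi^j(t)\,dt .$$
Her *price share* is
$$y_i^*=u_i-P_i(\sigma_0)-1 .$$
She sells her initial places and buys service at a best time. The last term absorbs the rounding of time.

For $C\ge\max_jQ_i^j(\sigma)$, define her *regret* by
$$\rho_i(C,\sigma)=\alpha_iC+P_i(\sigma)+1-u_i .$$
Since prices are non-increasing and $\alpha_i\le1$,
$$\rho_i(C,\sigma)\ \ge\ \big(f_i(\lceil C\rceil)-u_i\big)+\sum_{j\in M}p_i^j\big(\pi^j(Q_i^j(\sigma))-\pi^j(C)\big), \tag{4}$$
and every term on the right is non-negative. For a schedule $s$ with scheme $\sigma$ we write $\rho_i(s)=\rho_i(C_i(s),\sigma)$. We also put
$$e_i=\max_{j\in M}Q_i^j(\sigma_0),\qquad \rho_i^0=\rho_i(e_i,\sigma_0).$$
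By Lemma 1, prices are at most $Kn$. Hence $0\le\rho_i^0\le K^3n$.

**Proposition 6.** *For every $T\subseteq N$ and $s\in\mathcal{AS}^1(T)$,*
$$c_T(s)-y^*(T)=\sum_{i\in T}\rho_i(s)\ \ge0 .$$
*The deficit $\Gamma=c^*-y^*(N)$ is at most $K^4n$.*

*Proof.* Let $\sigma$ be the scheme of $s$. By (3), $P_i(\sigma)=P_i(\sigma_0)$ for every outsider. The sum $\sum_{i\in N}P_i(\sigma)$ does not depend on the scheme. Hence $\sum_{i\in T}P_i(\sigma)=\sum_{i\in T}P_i(\sigma_0)$, which gives the identity.

Furthermore, $\sum_{i\in N}P_i(\sigma_0)\le\sum_j\sum_{t\ge1}\pi^j(t)$. So $y^*(N)\ge L-n$ by (2), and Lemma 2 bounds $\Gamma$. ∎

## 4 Non-emptiness of the core

We will bound the probability of failure by $K^\gamma n^{-1/6}$ for an absolute constant $\gamma$. This bound is trivial unless $n>K^{6\gamma}$, and in that case also $K\ge\log_2n>6\gamma$. By taking $\gamma$ large, we may therefore assume throughout this section that $K$ exceeds any absolute constant we need, and that $n$ exceeds any fixed power of $K$ we need.

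We use the inequality of Hoeffding (1963). Let $X$ be a sum of $k$ numbers in $[0,1]$ that are independent, or are sampled without replacement from a fixed list. Then for $\delta>0$, each of the events $X\ge\mathbb EX+\delta$ and $X\le\mathbb EX-\delta$ has probability at most $\exp(-2\delta^2/k)$.

To define the allocation, put
$$q=\lfloor an/4\rfloor,\qquad z=K^{15}.$$
By Lemma 1(i), some machine $j^*$ satisfies
$$\pi^{j^*}(q)-\pi^{j^*}(2q)\ge aq/m. \tag{5}$$
We take the first such machine. In its initial queue, let $Z$ consist of the first $z$ and the last $z$ players, and let $i^*$ be the player in position $q$. Since $z<q<n-z$, we have $i^*\notin Z$. The *corrected price shares* are
$$y_i=\begin{cases}\alpha_ie_i-K^{32}&\text{if } i\in Z,\\ y_i^*&\text{if } i\notin Z\cup\{i^*\},\\ c^*-\sum_{k\ne i^*}y_k&\text{if } i=i^*.\end{cases} \tag{6}$$

We need four lemmas. The first says that many players have large regret when they are kept on the wrong side of position $q$.

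**Lemma 7.** *With probability at least $1-1/n$, the weights determine a set of early players and a set of late players, each of size at least $n/K^3$, with the following property. For every scheme $\sigma$ and every $C\ge\max_jQ_i^j(\sigma)$,*
$$\rho_i(C,\sigma)\ge n/K^6$$
*whenever $i$ is early and $\sigma^{j^*}(i)\ge q$, or $i$ is late and $\sigma^{j^*}(i)\le q$.*

*Proof.* Put $g=n/K^6$ and $r=\lfloor aq/2\rfloor$, so that $n/(10K^2)\le r\le n/8$. Define
$$G_i=\min_{t\ge2r}f_i(t)-\min_{t\le r}f_i(t),\qquad G_i'=\min_{t\ge3q}f_i(t)-\min_{t\le2q}f_i(t).$$
We claim that, with probability at least $1-1/n$, at most $r/2$ players have $|G_i|\le g$ and at most $r/2$ players have $|G_i'|\le g$.

The prices depend on the weights, so we first approximate them from a fixed finite family. Consider all price systems that vanish after time $n$ and whose one-step decreases lie in $[0,K]$. Sample each system at the times $1,1+\delta,1+2\delta,\dots$ up to $n$, where $\delta=\lceil g/(2K^2)\rceil$. Record the sampled prices, rounded down to multiples of $g/(2K)$. The number of possible records is at most
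$$(2K^8+1)^{K(2K^8+1)}\le\exp(K^{10}).$$
Two systems with the same record differ by at most $g/K$ everywhere. Their values of $G_i$, and of $G_i'$, therefore differ by at most $2g$. Fix one representative system for each record.

For a fixed representative, $G_i$ is a function of $\alpha_i$ alone, and it increases at rate at least $r$. Hence
$$\Pr(|G_i|\le3g)\le\frac{6g\phi}{r}\le\frac{60}{K^3}\le\frac r{4n}.$$
These events are independent across players. By Hoeffding's inequality, more than $r/2$ of them occur with probability at most $\exp(-r^2/(8n))\le\exp(-n/K^5)$. The same holds for $G_i'$, which increases at rate at least $q\ge r$. Since $2\exp(K^{10}-n/K^5)\le1/n$, the claim follows.

Return to the actual prices. Call $i$ *early* if she has a best time at most $r$ and $G_i>g$. Call her *late* if she has a best time greater than $3q$ and $G_i'<-g$. A best time at most $r$ implies $G_i\ge0$, and a best time greater than $3q$ implies $G_i'\le0$. By Lemma 1(ii) and the claim, there are at least $r/2$ early players and at least $n/4-r/2$ late players. Both numbers are at least $n/K^3$.

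If $i$ is early and $\sigma^{j^*}(i)\ge q$, then $C\ge aq\ge2r$. So (4) gives $\rho_i(C,\sigma)\ge G_i>g$.

If $i$ is late and $\sigma^{j^*}(i)\le q$, then $Q_i^{j^*}(\sigma)\le q$. When $C\le2q$, the first term of (4) is at least $-G_i'>g$. When $C>2q$, the term of machine $j^*$ in (4) is at least $a^2q/m\ge g$, by (5). ∎

A *segment* is a set of players of the form $\{i:\sigma_0^j(i)\in I,\ \sigma_0^{j'}(i)\in I'\}$, where $j,j'\in M$ and $I,I'$ are intervals of positions.

**Lemma 8.** *Fix weights for which the conclusion of Lemma 7 holds. With probability at least $1-1/n$, every segment $W$ with $|W|\ge z$ contains at least $|W|/K^4$ early players and at least $|W|/K^4$ late players.*

*Proof.* There are at most $m^2n^4$ choices of $j,j',I,I'$. Each determines a fixed set of tickets, whose holders form a uniformly random set $W$ of that size. The expected number of early players in $W$ is at least $|W|/K^3$. The probability that there are fewer than $|W|/(2K^3)$ of them is at most $\exp(-|W|/(2K^6))\le\exp(-K^9/2)$. The same holds for late players. Since $n\le2^K$, a union bound completes the proof. ∎

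The next two lemmas concern coalitions with very few outsiders. Idle time may keep an outsider $b$ in the shop long after time $e_b$. We first show that this can be repaired at little cost.

**Lemma 9.** *Let $\theta=K^{17}n^{2/3}$. Suppose that $B=N\setminus T$ has at most $2z$ players and that $s\in\mathcal{AS}^1(T)$. Then there is a schedule $s'$, not necessarily admissible for $T$, such that*
$$c_T(s')\le c_T(s)+\theta\quad\text{and}\quad C_b(s')\le e_b+\theta\quad\text{for all } b\in B.$$

*Proof.* Divide time into consecutive windows of length $\omega=\lceil n^{1/3}\rceil$. We treat the machines one at a time, keeping the others fixed. Call a window *loose* for machine $j$ if the machine is idle in it for a total time of at least $K^{16}$. If there is no loose window, leave the machine unchanged and put $t_j=\infty$.

Otherwise, let $[t_j,t_j+\omega]$ be the first loose window. Remove from machine $j$ the operations that lie entirely in this window, and the operations of players in $B$ that start at or after its end. This leaves a free interval inside the window whose length exceeds the total length of the removed operations by at least $K^{16}-2z\ge4K^3$.

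We reinsert the removed operations in this interval from left to right. At any time $t$, at most $(m-1)(1/a+2)\le2K^2$ jobs have an operation on another machine that meets $(t,t+1)$. So, as long as more than $2K^2$ operations remain, one of them can start immediately.

Each of the remaining operations can be completed within $2m$ further time units. Indeed, the other operations of its job leave at most $m$ free pieces in an interval of length $2m$, and their total length exceeds $m$. These last operations need at most $2m\cdot2K^2\le4K^3$ time units altogether, so everything fits.

On each machine, at most $K\omega$ operations are delayed, each by at most $\omega$. Hence the final schedule $s'$ satisfies $c_T(s')\le c_T(s)+K^2\omega^2\le c_T(s)+\theta$.

Now fix $b\in B$ and $j\in M$, and let $t=\min\{C_b^j(s),t_j\}$. By construction, $C_b^j(s')\le t+\omega+1$. In $s$, machine $j$ works for at most $Q_b^j(\sigma_0)\le e_b$ time units before $t$, by (3). No window that meets $[0,t)$ is loose. Therefore
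$$t\le e_b+(t/\omega+1)K^{16}.$$
Since $e_b\le n$ and $K^{16}\le\omega/2$, this first gives $t\le3n$, and then $t\le e_b+4K^{16}n^{2/3}$. Thus $C_b^j(s')\le e_b+\theta$. ∎

Put $\eta=K^{34}n^{2/3}$. Call player $b$ *critical* if some schedule $s$ satisfies
$$c_N(s)\le c^*+\eta\quad\text{and}\quad|C_b(s)-e_b|\le\eta. \tag{7}$$
The tolerance $\eta$ is much smaller than the error of the relaxation in Lemma 2. The next proof therefore compares actual schedules with each other.

**Lemma 10.** *The holder of any fixed ticket is critical with probability at most $K^{37}n^{-1/6}$.*

*Proof.* Let $b$ be the holder and put $h=n^{-1/6}$. For each weight vector, choose an optimal schedule $\hat s$ by a measurable rule that does not use the tickets.

Condition on $\nu$ and on all weights except $\alpha_b$. This fixes $b$ and $e_b$. Write $c^\alpha(s)$ for the total cost of $s$ when $\alpha_b=\alpha$, and let $S\subseteq[a,1]$ be the set of values of $\alpha_b$ at which $b$ is critical. Outside two intervals of length $h$, one at each end of $S$, every $\alpha\in S$ admits $\alpha^-,\alpha^+\in S$ with
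$$\alpha^-+h\le\alpha\le\alpha^+-h.$$

Take such an $\alpha$ and its optimal schedule $\hat s$. Let $s^-$ satisfy (7) at the weight $\alpha^-$. Then
$$c^{\alpha}(\hat s)\le c^{\alpha}(s^-)\quad\text{and}\quad c^{\alpha^-}(s^-)\le c^{\alpha^-}(\hat s)+\eta .$$
Adding these inequalities gives $(\alpha-\alpha^-)\big(C_b(\hat s)-C_b(s^-)\big)\le\eta$. Hence $C_b(\hat s)\le e_b+2\eta/h$. The same argument with $\alpha^+$ gives $C_b(\hat s)\ge e_b-2\eta/h$. Removing the conditioning,
$$\Pr(b\text{ is critical})\le2\phi h+\Pr\big(|C_b(\hat s)-e_b|\le2\eta/h\big). \tag{8}$$

Each $Q_b^j(\sigma_0)$ is the sum of a sample of fixed size, drawn without replacement from $p_1^j,\dots,p_n^j$. Let $\bar e=\max_j\mathbb E\,Q_b^j(\sigma_0)$, which is not random. By Hoeffding's inequality, $|e_b-\bar e|\le\eta$ except with probability at most $2m\exp(-2n^{1/3})$.

Outside this exception, the last event in (8) places $C_b(\hat s)$ in the fixed interval $[\bar e-3\eta/h,\ \bar e+3\eta/h]$. Given the weights, $\hat s$ is fixed and $b$ is uniform on $N$. So Lemma 4 yields
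$$\Pr(b\text{ is critical})\le2Kh+2m\exp(-2n^{1/3})+\frac{24K^2\eta/h+3K^3\sqrt n}{n}\le K^{37}n^{-1/6}.\qquad∎$$

We can now prove the main result.

**Theorem 11.** *There is an absolute constant $\gamma$ with the following property. Consider a random open shop problem with processing times in $[a,1]$, independent weights with densities at most $\phi$ on $[a,1]$, and an arbitrary pattern. Let $K=\lceil\max\{5,m,1/a,\phi,\log_2n\}\rceil$. With probability at least $1-K^\gamma n^{-1/6}$, the corrected price shares (6) are stable for $\sigma_0$. In that event, for every initial schedule $s_0$ compatible with $\sigma_0$,*
$$\big(c_i(s_0)-y_i\big)_{i\in N}\in C(v^1)\cap C(v^2)\cap C(v^3)\cap C(v^4).$$

*Proof.* Assume that the conclusions of Lemmas 7 and 8 hold, and that no player in the first $z$ or the last $z$ positions of any machine is critical. By Lemmas 7, 8 and 10, this fails with probability at most
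$$2/n+2mzK^{37}n^{-1/6}\le K^{54}n^{-1/6}.$$
The rest of the proof is deterministic.

By definition, $y(N)=c^*$. Let $d=y-y^*$. Then $d(N)=\Gamma$, and
$$d_i=\rho_i^0-K^{32}\ \text{ for } i\in Z,\qquad d_i=0\ \text{ for } i\notin Z\cup\{i^*\}.$$
Take a coalition $T\ne N$ and a schedule $s\in\mathcal{AS}^1(T)$ with scheme $\sigma$, and put $B=N\setminus T$. By Proposition 6,
$$c_T(s)-y(T)=\sum_{i\in T}\rho_i(s)-d(T). \tag{9}$$
We show that this is non-negative. There are four cases.

*Case 1: $i^*\in B$, and every component of $T$ on every machine has at most $K^{29}$ players.*

Then $|Q_i^j(\sigma)-Q_i^j(\sigma_0)|\le K^{29}$ for all $i$ and $j$. Hence $C_i(s)\ge e_i-K^{29}$. By Lemma 1, also $P_i(\sigma)\ge P_i(\sigma_0)-mK\cdot K^{29}$. So, for $i\in T\cap Z$,
$$\rho_i(s)\ge\rho_i^0-K^{29}-K^{31}\ge d_i .$$
Every other member of $T$ has $\rho_i(s)\ge0=d_i$. Thus (9) is non-negative.

*Case 2: $i^*\in B$, and some component of $T$ has more than $K^{29}$ players.*

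At least half of this component lies on one side of $i^*$ in the initial queue of $j^*$. The members on that side form a segment $W\subseteq T$ with $|W|\ge K^{29}/2$. By (3), $i^*$ is still in position $q$ under $\sigma$, and $W$ stays on the same side of her.

Apply Lemmas 7 and 8 to the late players of $W$ if $W$ precedes $i^*$, and to its early players otherwise. We obtain
$$\sum_{i\in T}\rho_i(s)\ge\frac{|W|}{K^4}\cdot\frac n{K^6}\ge\frac{K^{19}n}2 .$$
On the other hand, $d(T)\le\sum_{i\in Z}\rho_i^0\le2K^{18}n$. So (9) is non-negative.

*Case 3: $i^*\in T$ and $B\not\subseteq Z$.*

Since $d(T)=\Gamma-d(B\cap Z)$, equation (9) gives
$$c_T(s)-y(T)\ge\sum_{i\in T}\rho_i(s)+\sum_{i\in B\cap Z}\rho_i^0-2zK^{32}-\Gamma. \tag{10}$$
Choose $b\in B\setminus Z$.

Suppose first that $b$ precedes $i^*$ in the initial queue of $j^*$. Let $W\subseteq Z$ be the first $z$ players of that queue. They precede $b$ on machine $j^*$ under both $\sigma_0$ and $\sigma$, so their positions are below $q$ in both schemes. By Lemma 7, each late player of $W$ contributes at least $n/K^6$ to one of the two sums in (10), whether she belongs to $T$ or to $B$.

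If instead $b$ follows $i^*$, the same holds for the early players among the last $z$. In either situation, Lemma 8 provides at least $z/K^4$ such players. Therefore
$$c_T(s)-y(T)\ge K^5n-2K^{47}-K^4n\ge0 .$$

*Case 4: $B\subseteq Z$.*

Suppose, for a contradiction, that
$$c_T(s)<y(T)=c^*-\sum_{b\in B}\big(\alpha_be_b-K^{32}\big).$$
Let $s'$ be the schedule from Lemma 9. Then
$$0\le c_N(s')-c^*<\theta+|B|K^{32}+\sum_{b\in B}\alpha_b\big(C_b(s')-e_b\big).$$
Each term of the last sum is at most $\theta$, and $K^{32}\le\theta$. It follows that $c_N(s')-c^*\le(4z+1)\theta$, and that $\alpha_b\big(e_b-C_b(s')\big)\le(4z+1)\theta$ for every $b\in B$.

Now $K(4z+1)\theta\le\eta$, $\alpha_b\ge1/K$ and $C_b(s')\le e_b+\theta$. So $s'$ satisfies (7) for every $b\in B$. Since $B$ is non-empty, $Z$ contains a critical player, contrary to our assumption. ∎

For fixed $m$, $a$ and $\phi$, the probability of failure is $O(n^{-1/7})$. It still tends to zero if $m$, $1/a$ and $\phi$ grow like a sufficiently small power of $n$. The theorem also has a consequence in which the queues are not random.

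**Corollary 12.** *Fix $m$ and $a\in(0,1)$, and let $\sigma_0$ be any scheme on $n$ players. For all $(p,\alpha)\in[a,1]^{n(m+1)}$ outside a set of relative volume $O(n^{-1/7})$, the games $v^1,\dots,v^4$ are balanced for every $s_0$ compatible with $\sigma_0$.*

*Proof.* Draw $(p,\alpha)$ uniformly. The data of the players are independent and identically distributed. Hence the probability that a stable vector exists does not change if the names in $\sigma_0$ are permuted uniformly at random. Conditional on $p$, we then have a random open shop problem with $\phi=1/(1-a)$, and Theorem 11 applies. ∎

The proof of Theorem 11 gives two further facts.

First, all shares in (6) except that of $i^*$ are obtained by solving one linear program. Suppose that the players use the schedule of Lemma 2 instead of an optimal one, and replace $c^*$ in (6) by its cost. The deficit is still at most $K^4n$, so Cases 1–3 are unchanged. With the probability stated in the theorem, a coalition can then object only if it contains all but at most $2K^{15}$ players.

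Second, Theorem 11 remains true if operations of the same job may overlap, as in the parallel sequencing situations of Calleja et al. (2002) and Slikker (2005). In Lemma 9 one simply removes all idle time. The other arguments apply as written.

## 5 Relaxed open shop scheduling games

Following Curiel et al. (1993), Atay et al. (2019) also allow coalitions to jump over outsiders. They replace (3) by
$$\sigma^j(i)=\sigma_0^j(i)\quad\text{for all } i\notin T,\ j\in M. \tag{3$'$}$$
This turns $v^2,v^3,v^4$ into games $v^{2'},v^{3'},v^{4'}$, which they prove to be balanced for unit processing times and weights. Jumps also preserve balancedness in the classical one-machine model (Slikker, 2006b). Theorem 11 does not extend to $v^{3'}$ or $v^{4'}$.

**Proposition 13.** *For even $n$, there are random open shop problems with $m=2$ and with $a$ and $\phi$ independent of $n$, together with compatible initial schedules, such that $C(v^{3'})=C(v^{4'})=\emptyset$ with probability tending to one.*

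*Proof.* Let both operations of job $i$ have length $p_i$. Half of the jobs are *short*, with $p_i=1/2$, and half are *long*, with $p_i=1$. Let $\alpha_i$ be uniform on $[p_i-1/200,\ p_i]$. Both machines have the same random order, and we write $Q_i=Q_i^1(\sigma_0)$. In $s_0$, the player in position $k$ starts on machine 1 at time $2k-2$ and on machine 2 at time $2k-1$.

Given any order, run machine 1 without idle time, and run machine 2 with the same timetable one time unit later. This is a schedule, and the operations in position $k$ start no later than $k-1$ and $k$. It is therefore admissible, in both games, for any coalition whose outsiders keep their positions. In particular, a single player $i$ can attain the cost $\alpha_i(Q_i+1)$.

By Hoeffding's inequality, with probability tending to one there are at least $n/7$ disjoint pairs $\{i,k\}$ in which $i$ is short and in the first third of the order, while $k$ is long and in the last third. By exchanging positions, such a pair improves on the sum of its two single-player costs by
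$$(\alpha_k-\alpha_i)(Q_k-Q_i)-\frac{\alpha_k}2\ \ge\ \Big(\frac12-\frac1{200}\Big)\frac n6-\frac12\ \ge\ \frac n{13}$$
for large $n$. These pairs and the remaining single players partition $N$. Their attainable costs add up to at most $\sum_ip_iQ_i+n-n^2/91$.

The sum $\sum_ip_iQ_i^1(\sigma)$ is the same for every scheme $\sigma$. Hence $c^*\ge\sum_ip_iQ_i-n^2/200$. For large $n$, the coalitions of the partition can together claim more savings than the grand coalition obtains, so the core is empty. ∎

This proof uses an initial schedule with much idle time. Atay et al. (2019) also consider the game $\bar v^4$, in which a coalition may use any schedule that completes no outsider later than $s_0$ does. For that game, large shops can be unstable without any idle time.

**Example 14.** Let $m=2$, let $n>12/a$ be even, and let all processing times equal $1$. The weights are arbitrary in $[a,1]$. Name the players so that the initial schedule is the following.

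| period | 1 | 2 | $\cdots$ | $n-1$ | $n$ |
|---|---|---|---|---|---|
| machine 1 | $1$ | $2$ | $\cdots$ | $n-1$ | $n$ |
| machine 2 | $n$ | $n-1$ | $\cdots$ | $2$ | $1$ |

A player $i$ with $3\le i\le n-2$ can exchange periods with player $1$ on machine 1 and with player $n-1$ on machine 2. She then finishes at time $2$, and nobody finishes later than before. So the costs that the single players can attain add up to at most $2n+4n$. Since $c^*\ge an^2/2>6n$, we have $C(\bar v^4)=\emptyset$ for all weights and all assignments of the tickets.

We do not know whether the balancedness conclusion of Theorem 11 holds for $v^{2'}$, or whether it holds without noise in the weights.
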